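\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\bF}{{\mathbb F}}
\newcommand{\bC}{{\mathbb C}}
\newcommand{\bQ}{{\mathbb Q}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cU}{{\mathcal U}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\begin{document}

\title{Network Alignment with Random Vector Codes:\\ The Role of Commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symbol extension in network alignment is often identified with vector coding, although its coding matrices are diagonal. This paper asks what happens when they are full random matrices. We consider $K$ unicast sessions of mincut $1$ in a directed acyclic network over a large prime field. If linear precoding is confined to one block of the vector code, rate $1/2$ is approached with long blocks if and only if the gains around the cycles of the interference graph commute and no normalized direct gain is a rational function of them. This is decidable in deterministic polynomial time. If precoding may span many independently coded blocks, full matrices can help by an unbounded factor. We construct networks in which random $2\times2$ coefficients support rates approaching $1/2$, while nonzero scalar coefficients support only $O(1/\log K)$, even with nonlinear encoders and decoders.
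\end{abstract}

\begin{IEEEkeywords}
interference alignment, vector network coding, multiple unicasts, dimension expanders.
\end{IEEEkeywords}

\section{Introduction}
A network whose nodes combine symbols at random looks, from its terminals, like an interference channel. Das, Vishwanath, Jafar and Markopoulou \cite{das} used this to carry the alignment scheme of \cite{cj} over to three unicast sessions. They obtained rates approaching $1/2$ under algebraic assumptions on the transfer functions. Exact graph-theoretic conditions for three sessions were later found in \cite{meng,han}.

In \cite{das}, symbol extension is also called vector coding. A symbol extension, however, is a very special vector code: its coding matrices are diagonal, and so they commute. A node that buffers $n$ symbols could just as easily apply a full random $n\times n$ matrix, still knowing nothing about the topology. Is the commutativity a convenience, a necessity or a handicap?

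The closest earlier results concern special cases. Hong and Caire \cite{hong} proposed invertible matrix coefficients to reduce latency for three sessions. When all $K^2$ transfer matrices are generic and independent, linear alignment within one block has symmetric rate at most $2/(K+1)$ \cite{bct,rll}. That bound counts parameters. It does not apply to general networks, where the transfer matrices are dependent polynomials in the same coefficients. Advantages of matrices over scalars are also known for codes designed for the topology \cite{medard,connelly}, but those results do not concern random codes.

We give two answers. Within one block, commutativity is necessary. Theorem \ref{thm:one} characterizes, for every $K$ and every pattern of interference, the networks with unit mincuts in which linear precoding approaches rate $1/2$. Theorem \ref{thm:alg} tests the condition in polynomial time. The converse rests on a result that may be of independent interest: any two noncommuting polynomials, or rational series, in large generic complex matrices form a dimension expander in the sense of \cite{lz} (Theorem \ref{thm:exp}). Across many blocks, commutativity can be a severe handicap. In the networks of Theorem \ref{thm:gain}, replacing random scalars by random $2\times2$ matrices multiplies the symmetric rate by $\Omega(\log K)$.

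Section \ref{sec:model} sets up the model and the algebraic tools. Section \ref{sec:main} treats the two cases. Section \ref{sec:disc} discusses the scope of the results, and Section \ref{sec:conc} concludes.

\section{System Model}\label{sec:model}
A statement holds for \emph{generic} complex parameters if it holds outside a proper algebraic subset. The letter $C$ denotes constants that do not depend on the block length and may change from line to line.

The network is a directed acyclic graph with unit-capacity links. Each source $S_j$ has one outgoing link and no incoming link, and each destination $D_i$ has one incoming link and no outgoing link. Every pair of consecutive links has a coding coefficient. We treat these coefficients $\xi_1,\dots,\xi_s$ as \emph{noncommuting} variables, with $s\ge2$. The transfer function $m_{ij}(\xi)$ is the sum, over the paths from $S_j$ to $D_i$, of the ordered products of their coefficients. We assume $m_{ii}\ne0$, so every session has mincut $1$.

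An \emph{$(n,N)$ code} consists of $N$ blocks of $n$ symbols. In block $t$ the coefficients form a tuple $X^{(t)}$ of $n\times n$ matrices over $\bF_p$, with all entries independent and uniform. The terminals know these matrices. Let $M_{ij}$ be block diagonal with blocks $m_{ij}(X^{(t)})$. A \emph{precoding of dimension $d$} is a choice of $d$-dimensional subspaces $V_j\subseteq\bF_p^{nN}$ such that, for every $i$,
\[
\dim(M_{ii}V_i+W_i)=d+\dim W_i,\quad W_i=\sum_{j\ne i}M_{ij}V_j .
\]
Let $\rho(n,N)$ be the largest $d/(nN)$ for which a precoding exists with probability tending to $1$ as $p\to\infty$. The symbol extension of \cite{das} is the case $n=1$. We pass from $\bC$ to $\bF_p$ by the Schwartz--Zippel Lemma: a fixed nonzero integer polynomial vanishes at a uniform point over $\bF_p$ with probability $O(1/p)$.

We need to divide by transfer functions. Put $\xi_a=1+y_a$. A \emph{rational series of size $\sigma$} is a noncommutative power series
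\[
f=u^T\Lambda(y)^{-1}v,\qquad \Lambda(y)=\Lambda_0+\textstyle\sum_a\Lambda_ay_a,
\]
where $u,v\in\bC^\sigma$, the $\Lambda_a$ are complex $\sigma\times\sigma$ matrices, and $\Lambda_0$ is invertible. Rational series form a ring $\cR$ without zero divisors. Substituting $X_a-I$ for $y_a$ gives a rational function $f_n$ of a tuple $X$ of $n\times n$ matrices, and $f\mapsto f_n$ is a ring homomorphism. We use three groups of standard facts.
\begin{itemize}
\item[(F1)] Sizes add under sums and products. A series with nonzero constant term has an inverse of size larger by one. A nonzero series of size $\sigma$ has a term of degree less than $\sigma$ \cite{br}. The linear relations among given series over $\bQ$ can be computed in polynomial time, by the basis algorithm for weighted automata \cite{br,tzeng}.
\item[(F2)] (Amitsur; see \cite{rowen}.) The generic $n\times n$ matrices generate a division algebra $\cD_n$ of dimension $n^2$ over its center. This center consists of scalar matrices, and $\cD_n$ spans all matrices over the field of rational functions. Since $f_n\in\cD_n$, a nonzero $f_n$ is generically invertible.
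\item[(F3)] (Posner; see \cite{rowen}.) Inverting the nonzero central elements of a domain that satisfies a polynomial identity gives a division algebra of finite dimension over its center. (Tsen; see \cite{gs}.) Such an algebra is commutative if its center has transcendence degree at most $1$ over $\bC$.
\end{itemize}
The function $f_n$ determines the coefficients of all words shorter than $n$, as one sees by substituting superdiagonal matrices for $y$. Hence $f\mapsto f_n$ is injective on any given finite-dimensional subspace of $\cR$ once $n$ is large. Also, the constant term of $m_{ij}$ counts paths, so every nonzero $m_{ij}$ is invertible in $\cR$.

\section{$K$ Unicast Sessions with Matrix Coefficients}\label{sec:main}
We first confine precoding to a single long block. We then let it span many short blocks.

\subsection*{\textbf{Case I:} One block, $n\to\infty$}
The \emph{interference graph} is the bipartite graph with an edge $S_jD_i$ whenever $i\ne j$ and $m_{ij}\ne0$. Fix a rooted spanning tree in each component. Assign to every terminal $v$ an invertible $\gamma_v\in\cR$, equal to $1$ at the roots, so that
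\[
h_{ij}=\gamma_{D_i}^{-1}\,m_{ij}\,\gamma_{S_j}
\]
equals $1$ on all tree edges. For generic $X$ this is a change of basis at each terminal, so we may use $h_{ij}$ in place of $m_{ij}$.

For an edge $S_jD_i$, we call $h_{ij}$ its \emph{label}. The label of a non-tree edge is the alternating product of transfer functions around a closed walk from the root. Let $\cA_c$ be the unital $\bC$-algebra generated by the labels in component $c$. Consider the following conditions:
\begin{description}
\item[(B1)] Every $\cA_c$ is commutative.
\item[(B2)] If $S_i$ and $D_i$ lie in the same component $c$, then $h_{ii}\cA_c\cap\cA_c=\{0\}$.
\end{description}
Given (B1), condition (B2) says that $h_{ii}$ is not a rational function of the labels. For $K=3$ there is at most one cycle, so (B1) is automatic, and (B2) is the noncommutative form of assumptions (A2)--(A4) of \cite{das}.

\begin{thm}\label{thm:one}
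Consider a network with $K$ sessions of mincut $1$. If (B1) and (B2) hold, then $\liminf_n\rho(n,1)\ge1/2$. Otherwise there is $\epsilon>0$ such that, for each large $n$, an $(n,1)$ code admits a precoding of dimension at least $(1/2-\epsilon)n$ only with probability $O(1/p)$.
\end{thm}

We prepare one tool for each direction. For a subspace $V$ and a matrix $A$, put
\[
\delta_V(A)=\dim(V+AV)-\dim V .
\]
This is the alignment width of \cite{li}. Both $\delta_V(A+B)$ and $\delta_V(AB)$ are at most $\delta_V(A)+\delta_V(B)$, and $\delta_V(aA+bI)=\delta_V(A)$ for scalars $a\neq0$ and $b$. An upper bound on $\delta_V(A)$ is a closed condition on $(V,A)$.

\begin{thm}\label{thm:exp}
Let $f,g\in\cR$ with $fg\ne gf$. There is a constant $C$ such that, for all large $n$ and generic $X$, every $V\subseteq\bC^n$ with $\dim V\le n/2$ satisfies
\[
\dim V\le C\,e(V),\quad e(V)=\delta_V(f(X))+\delta_V(g(X)).
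\]
\end{thm}
\begin{IEEEproof}
The idea is to extract two unconstrained matrices from $f$ and $g$ by a degeneration.

\emph{1) Two unconstrained matrices.} For generic $k\times k$ matrices $A_1,A_2$, every subspace $U$ of dimension $u\le2k/3$ satisfies
\begin{equation}\label{eq:free}
\delta_U(A_1)+\delta_U(A_2)\ge u/10 .
\end{equation}
This is the usual dimension count. Let $u>0$ and $b\le u/10$. Flags $U\subseteq W$ with $\dim W=u+b$ have $ub+(u+b)(k-u-b)$ parameters. The inclusions $A_1U,A_2U\subseteq W$ impose $2u(k-u-b)$ linear conditions. The second number is larger, because $(u-b)(k-u-b)\ge0.36u^2>ub$.

\emph{2) Two independent central elements.} Choose a prime $\ell$ such that $f_\ell$ and $g_\ell$ do not commute. Over the center of $\cD_\ell$ they generate a division algebra whose dimension divides $\ell^2$. If that dimension were $1$ or $\ell$, the algebra would have a single generator and be commutative. So it is all of $\cD_\ell$, and the words in $f(X),g(X)$ span all $\ell\times\ell$ matrices for generic $X$.

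The $\bC$-algebra generated by $f_\ell,g_\ell$ is a noncommutative domain, and it satisfies the identities of $\ell\times\ell$ matrices. By (F3), its center contains two algebraically independent elements. They commute with a spanning set of matrices, so they are scalar. Thus there are polynomials $z_1,z_2$ in $f,g$ with $(z_i)_\ell=\zeta_iI$, where $\zeta_1,\zeta_2$ are algebraically independent rational functions.

Fix a generic tuple $X_0$ of size $\ell$. The differentials of $\zeta_1,\zeta_2$ are independent there. Choose tangent directions $G_1,G_2$ with $d\zeta_i(G_j)=1$ for $i=j$ and $0$ otherwise.

\emph{3) Degeneration.} Write $n=\ell k+r$ with $0\le r<\ell$. Take $A_1,A_2$ as in (\ref{eq:free}), and set
\[
X(t)=X_0\otimes I_k+t\,(G_1\otimes A_1+G_2\otimes A_2).
\]
Each term of first order in $t$ contains just one factor $A_j$. Therefore
\begin{equation}\label{eq:limit}
t^{-1}\bigl(z_i(X(t))-\zeta_i(X_0)I\bigr)\to I_\ell\otimes A_i\quad(t\to0).
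\end{equation}
Suppose that, along a sequence of nonzero $t\to0$, there are subspaces $V_t\subseteq\bC^{\ell k}$ of dimension $v\le n/2$ with $e(V_t)\le e$ at $X(t)$. We claim that $v\le Ce$.

The left side of (\ref{eq:limit}) has width at most $Ce$ on $V_t$. Let $V$ be a limit point of the $V_t$ in the Grassmannian. Then $f(X_0)\otimes I$, $g(X_0)\otimes I$ and both $I\otimes A_i$ have width at most $Ce$ on $V$. Each matrix unit $E_{ab}$ is a fixed polynomial in $f(X_0),g(X_0)$. So the space
\[
\textstyle\sum_{a,b}(E_{ab}\otimes I)V=\bC^\ell\otimes U
\]
contains $V$ with codimension at most $Ce$. It follows that $\delta_U(A_i)\le Ce$. If $\dim U\le2k/3$, then (\ref{eq:free}) gives $v\le\ell\dim U\le Ce$. Otherwise $Ce\ge2\ell k/3-n/2\ge n/7$ for large $n$. The claim follows in both cases.

There are finitely many pairs $(v,e)$, so the bound $\dim V\le Ce(V)$ holds at $X(t)$, for some small $t$, whenever $\dim V\le n/2$. Now use the tuple $X(t)\oplus I_r$ of size $n$. Intersecting a subspace with the invariant summand $\bC^{\ell k}$ does not increase $e(V)$, and it lowers the dimension by less than $\ell$. Hence
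\begin{equation}\label{eq:almost}
\dim V\le Ce(V)+\ell\quad\text{whenever }\dim V\le n/2 .
\end{equation}
Grassmannians are projective, so the tuples that violate (\ref{eq:almost}) form a closed subset of the domain of $f_n,g_n$. We have found a tuple outside it, and so (\ref{eq:almost}) holds generically.

\emph{4) Invariant subspaces.} It remains to exclude proper nonzero $V$ with $e(V)=0$. Work with matrices of indeterminates, over the algebraic closure of the field of their entries. The division algebra generated by $f_n,g_n$ over the center of $\cD_n$ then splits into matrix algebras of equal size. The underlying space is therefore a direct sum of irreducible subspaces of equal dimension. If there were two or more, some invariant subspace would have dimension between $n/3$ and $n/2$. This contradicts (\ref{eq:almost}) for $n>3\ell$.
\end{IEEEproof}

The next lemma supplies the precoding vectors. Its last step is the maximal-rank argument for locally linearly dependent operators \cite{bs}.

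\begin{lem}\label{lem:orbit}
Let $\cU\subset\cR$ be a finite-dimensional subspace. There is a constant $C$ such that for every large $n$ some tuple $X$, at which all nonzero $m_{ij}$ are invertible, has the following property. For every $Y\subseteq\bC^n$ with $\dim Y\le n-C$, there is a vector $w$ for which $u\mapsto u(X)w\bmod Y$ is injective on $\cU$.
\end{lem}
\begin{IEEEproof}
Let $k=\dim\cU$, and choose $\ell$ so that $u\mapsto u_\ell$ is injective on $\cU$. By (F2), each nonzero $u$ is singular only on a proper algebraic set of tuples of size $\ell$. The projective space of $\cU$ has dimension $k-1$. So for a generic choice of $k$ tuples, no nonzero $u$ is singular at all of them. Let $X$ be a direct sum of generic tuples of size $\ell$ and an identity tuple of size less than $\ell$. Then $u(X)$ has rank greater than $n-k\ell$ for every nonzero $u\in\cU$.

Choose $w$ to maximize the rank of the map in the statement, and suppose that $u\ne0$ lies in its kernel. Then $u(X)w'\in Y+\cU(X)w$ for every $w'$, since otherwise $w+tw'$ would give larger rank for small $t\neq0$. Hence $n-k\ell<\dim Y+k$. Taking $C=k(\ell+1)$ excludes this.
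\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:one}]
\emph{1) Achievability.} We use monomial precoders as in \cite{cj,das}. Fix $\epsilon>0$. Let $T_c$ and $T_c^+$ be the spans of the monomials of degree at most $k$ and $k+1$ in the labels of component $c$. By (B1), $\dim T_c$ is eventually a polynomial in $k$. Fix $k$ so that $\dim T_c\ge(1-\epsilon)\dim T_c^+$ for all $c$.

Give component $c$ vectors $w_{c,1},\dots,w_{c,q_c}$, where $q_c=\lfloor(1/2-\epsilon)n/\dim T_c^+\rfloor$. Every source in $c$ uses the space $\sum_lT_c(X)w_{c,l}$. The interference at a destination in $c'$ then lies in $\sum_lT_{c'}^+(X)w_{c',l}$. For $S_i$ in $c$ and $D_i$ in $c'$, it therefore suffices that the map
\begin{equation}\label{eq:inj}
(a,b)\mapsto\sum_l(h_{ii}a_l)(X)\,w_{c,l}+\sum_lb_l(X)\,w_{c',l}
\end{equation}
be injective on $T_c^{q_c}\oplus(T_{c'}^+)^{q_{c'}}$.

Apply Lemma \ref{lem:orbit} to $\cU=h_{ii}T_c+T_{c'}^+$. Choose the vectors one at a time, taking for $Y$ the part of the image of (\ref{eq:inj}) contributed by the earlier vectors. Its dimension never exceeds $(1-2\epsilon)n$. If $c\neq c'$, each vector occurs in only one of the two sums. If $c=c'$, the sum defining $\cU$ is direct by (B2). In both cases (\ref{eq:inj}) is injective.

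Thus, for each $i$, some maximal minor of (\ref{eq:inj}) is a nonzero rational function of $(X,w)$ over $\bQ$. By the Schwartz--Zippel Lemma, these minors are all defined and nonzero at a random $(X,w)$ over $\bF_p$ with probability $1-O(1/p)$. Each source has dimension at least $(1-\epsilon)(1/2-\epsilon)n-C$.

\emph{2) Converse.} Suppose that a generic complex $X$ admits a precoding of dimension $d\ge(1/2-\epsilon)n$. Passing to subspaces, we may assume $d\le n/2$. Put $e=n-2d$, so that $\dim W_i\le d+e$. We use the metric
\[
\operatorname{dist}(U,U')=\dim(U+U')-\dim(U\cap U'),
\]
which invertible maps preserve. Every edge of the interference graph satisfies $\operatorname{dist}(h_{ij}V_j,W_i)\le e$.

Take a component $c$ in which (B1) or (B2) fails, and let $V$ be the space of one of its sources. Tree edges have label $1$, so all $V_j$ and $W_i$ in $c$ are within $2Ke$ of $V$. Hence $\delta_V(h)\le(4K+1)e$ for each label $h$ in $c$.

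If (B1) fails, Theorem \ref{thm:exp} gives $d\le Ce$. If (B2) fails, then $h_{ii}a=b$ for some nonzero $a,b\in\cA_c$. For large $n$, both are invertible at $X$, and both move $V$ by at most $Ce$. So $\operatorname{dist}(h_{ii}V,V)\le Ce$, and therefore $\operatorname{dist}(h_{ii}V_i,W_i)\le Ce$. Decodability makes the last distance at least $d$. In both cases $d\le Ce\le2C\epsilon n$, which is false for small $\epsilon$.

The tuples that admit such a precoding form a constructible set defined over $\bQ$, and we have shown that it is not dense. Some nonzero integer polynomial therefore vanishes on it. This is a first-order statement, so it also holds over $\overline{\bF}_p$ for all large $p$. The Schwartz--Zippel Lemma completes the proof.
\end{IEEEproof}

Like (A2)--(A4), condition (B2) excludes infinitely many relations. The following degree bound makes it a finite test. Its use of leading forms comes from the theory of centralizers in free algebras \cite{bergman}.

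\begin{lem}\label{lem:comm}
Commuting series $f,g\in\cR$ of size at most $\sigma$ satisfy a nonzero polynomial equation of degree at most $2\sigma$ in each variable.
\end{lem}
\begin{IEEEproof}
Put $D=2\sigma$. Chaining $D$ copies of the representation of $f$ represents the whole row $(1,f,\dots,f^D)$ with one matrix $\Lambda$ of size $D\sigma+1$. The same holds for the column of powers of $g$. Joining the two shows that every combination of the $f^ag^b$, $0\le a,b\le D$, has size at most $2D\sigma+2=D^2+2$. By (F1), the order (lowest degree) of a nonzero combination is less than $D^2+2$.

If two combinations have the same order, their lowest homogeneous parts $u,v$ commute. This says that $u\otimes v=v\otimes u$, so $u$ and $v$ are proportional. The space of combinations therefore has a basis with distinct orders, and its dimension is at most $D^2+2<(D+1)^2$.
\end{IEEEproof}

\begin{thm}\label{thm:alg}
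Whether (B1) and (B2) both hold can be decided in deterministic time polynomial in the size of the network, with $K$ part of the input.
\end{thm}
\begin{IEEEproof}
Each $m_{ij}$ is an entry of $(I-F(\xi))^{-1}$, where $F$ is the link-to-link matrix of coefficients. So all $h_{ij}$ have representations of polynomial size over $\bQ$, and (F1) decides (B1).

Assume (B1), and let $S_i,D_i$ lie in component $c$. If all labels in $c$ are constant, (B2) says that $h_{ii}$ is not constant. If $h_{ii}$ fails to commute with a label $h$, then (B2) holds for $i$, because $h_{ii}a=b$ implies $(hh_{ii}-h_{ii}h)a=0$.

In the remaining case, fix a nonconstant label $h$. The labels generate a field $E$, and together with $h_{ii}$ they generate a field $E'$. Condition (B2) fails for $i$ exactly when $E$ and $E'$ have the same degree over $\bC(h)$. We compute each degree as follows.

Let $g_1,\dots,g_k$ be the generators, and let $\sigma$ be the sum of their sizes. By Lemma \ref{lem:comm}, each linear combination of them has degree at most $2\sigma$ over $\bC(h)$. By the primitive element theorem, so does the field. Two distinct embeddings over $\bC(h)$ agree on $\theta_t=\sum_lt^lg_l$ for at most $k$ values of $t$. The degree of the field is thus the largest degree of $\theta_t$ over the integers $0\le t\le4k\sigma^2$.

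The minimal equation of $\theta_t$ divides the equation given by Lemma \ref{lem:comm}. So the degree of $\theta_t$ is the least $b$ for which the series $h^a\theta_t^{\,j}$, with $0\le a\le2\sigma$ and $0\le j\le b$, are linearly dependent. This is found by (F1).
\end{IEEEproof}

\subsection*{\textbf{Case II:} Many blocks, $n$ fixed}
When many blocks are available, sources can precode with monomials in the \emph{entries} of the transfer matrices, and these always commute. Noncommutativity can then be useful, because it destroys relations between direct and interfering gains.

\begin{thm}\label{thm:gain}
For every $L\ge1$ there is a network with $K=L\,5^{L-1}$ sessions of mincut $1$ that has the following properties.
\begin{itemize}
\item[(i)] For every $n\ge2$, $\sup_N\rho(n,N)\ge1/2$.
\item[(ii)] For every $N$, $\rho(1,N)\le5/L$. More generally, fix any nonzero scalar coefficients for $N$ channel uses. If arbitrary encoders and decoders convey independent uniform messages of $NR$ symbols each with error probability $P_e$, then
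\[
(1-P_e)R\le 5/L+1/(N\log_2p).
\]
\end{itemize}
\end{thm}
\begin{IEEEproof}
\emph{1) A commutator gadget.} The gadget has six input links and six output links, indexed by $1,\dots,6$ modulo $6$. Input $k$ ends at a splitter node, and output $l$ starts at a collector node. There are two \emph{input hubs} and three \emph{output hubs}, each of which is a single link. We add a link
\begin{itemize}
\item from splitter $k$ to input hub $u(k)=k\bmod2$;
\item from each input hub to each output hub;
\item from output hub $v(l)=l\bmod3$ to collector $l$;
\item from splitter $k$ to collector $l$, whenever $k\notin\{l,l+1\}$.
\end{itemize}
The gain from input $k$ to output $l$ is
\[
G_{l,k}=\beta_l\,\mu_{v(l),u(k)}\,\alpha_k+\eta_{l,k}.
\]
Here $\eta_{l,k}=0$ on the twelve \emph{cyclic} pairs $k\in\{l,l+1\}$. Every $\alpha$, $\beta$, $\mu$ and every other $\eta$ is a product of two coefficients of its own, so it can be given any value. Put $P_v=\mu_{v,0}^{-1}\mu_{v,1}$. The alternating product around the cyclic pairs is
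\begin{align*}
\Omega&=(G_{6,1}^{-1}G_{6,6})(G_{5,6}^{-1}G_{5,5})\cdots(G_{1,2}^{-1}G_{1,1})\\
&=\alpha_1^{-1}\,P_0^{-1}P_2P_1^{-1}P_0P_2^{-1}P_1\,\alpha_1 .
\end{align*}
For scalars, $\Omega=1$. For $n\ge2$, take $P_0=I$, let $P_1$ be the cyclic shift, and let $P_2$ be the diagonal matrix of successive $n$th roots of unity. Then $\Omega=\omega I$ with $\omega\ne1$. So $\Omega-I$ is generically invertible.

\emph{2) The network.} We arrange gadgets as a butterfly of radix $5$. There is a \emph{wire} $(t,x)$ for each $0\le t\le L$ and $x\in\{1,\dots,5\}^L$. Wires of level $0$ carry zero, and wires of level $L$ lead to no destination. At each level $t\ge1$ there is one gadget for every set of five points $x$ that differ only in coordinate $t$. Its inputs $2,\dots,6$ are the five wires $(t-1,x)$, and its outputs $1,\dots,5$ are the five wires $(t,x)$.

Each gadget has its own session, whose source feeds input $1$ and whose destination reads output $6$. This gives $K=L5^{L-1}$. The direct gain of the session is $G_{6,1}$, and this entry of the gadget enters no other transfer function.

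\emph{3) Proof of (i).} A generic tuple $X$ has a \emph{partner} $X'$ such that $m_{ij}(X')=m_{ij}(X)$ for all $i\ne j$, while every $m_{ii}(X')-m_{ii}(X)$ is invertible. To construct it, set all $\mu'=I$ in each gadget. The eleven cyclic pairs other than $(6,1)$ form a path. So we can choose $\alpha_1',\beta_1',\alpha_2',\dots,\beta_6'$ in turn to preserve their gains. We then choose the $\eta'$ to preserve the $24$ other gains. Since $\Omega'=I$, we have $G_{6,1}'-G_{6,1}=G_{6,1}(\Omega-I)$, which is invertible.

Partners are the matched states of ergodic alignment \cite{nazer}. We use them only to show that a determinant is nonzero. Let $T$ and $T^+$ be the spans of the monomials of degree at most $k$ and $k+1$ in the entries of the $m_{ij}(X)$, $i\neq j$. Put $\nu=\dim T^+$ and $N=2\nu$. Each source takes a message $a\in T^n$ and sends $a(X^{(t)})$ in block $t$. Destination $i$ sees the values of $m_{ii}a+b$ at the $N$ tuples, where $a$ is its own message and $b\in(T^+)^n$. It suffices that these values determine $(a,b)$.

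Choose $\nu$ generic tuples, so that evaluation at them is injective on $T^+$, and add their $\nu$ partners. Both $a$ and $b$ take equal values at partners. If $m_{ii}a+b$ vanishes at all $N$ tuples, subtraction therefore gives $a=0$, and then $b=0$. So some maximal minor of the evaluation map is a nonzero polynomial in $X^{(1)},\dots,X^{(N)}$. The Schwartz--Zippel Lemma gives $\rho(n,N)\ge\dim T/(2\dim T^+)$, which tends to $1/2$ as $k\to\infty$.

\emph{4) Proof of (ii).} We show that every gadget adds entropy to the wires. Entropies are taken to base $p$.

Wire $(t,x)$ depends only on the sources of gadgets at levels at most $t$ whose points agree with $x$ in coordinates $t+1,\dots,L$. The six inputs of a gadget thus depend on disjoint sets of sources, and they are independent. Since $\Omega=1$ in each channel use, we can rescale them symbol by symbol to vectors $Z_1,\dots,Z_6\in\bF_p^N$ with the following property. For each $l$, the output $Y_l$ is an invertible multiple of $Z_l+Z_{l+1}$ plus a function of the other four inputs.

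Put $\Sigma_l=Z_l+\dots+Z_6$. For $l\le5$, conditioning and data processing give
\begin{align*}
H(Y_l)-H(Z_{l+1})&\ge I(Z_l;Z_l+Z_{l+1})\\
&\ge I(Z_l;\Sigma_l)=H(\Sigma_l)-H(\Sigma_{l+1}).
\end{align*}
This is the inequality of \cite{kv}, applied along an alignment chain as in \cite{maleki}. Summing over $l$, we obtain
\begin{align}
\sum_{l=1}^5H(Y_l)-\sum_{k=2}^6H(Z_k)&\ge H(\Sigma_1)-H(Z_6)\nonumber\\
&\ge H(Z_1+Z_6)-H(Z_6)\nonumber\\
&\ge I(Z_1;Y_6).\label{eq:grow}
\end{align}
By Fano's inequality, the last term is at least $(1-P_e)NR-\log_p2$.

Now sum (\ref{eq:grow}) over all $K$ gadgets. The left sides telescope to the sum of the entropies of the $5^L$ last wires, which is at most $5^LN$. Dividing by $KN$ proves the stated bound. Taking $P_e=0$ and $p\to\infty$ gives $\rho(1,N)\le5/L$.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}
Condition (B1) is restrictive. By Lemma \ref{lem:comm}, it fails as soon as two labels in one component are algebraically independent as functions of \emph{scalar} coefficients. The scheme of \cite{cj} handles any number of independent cycle gains, whereas a single block of a random vector code tolerates at most one per component. The difference cannot be seen with three sessions, where there is at most one cycle.

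Theorem \ref{thm:one} concerns linear precoding, with $p\to\infty$ taken before $n\to\infty$, and its gap $\epsilon$ depends on the network. We have not treated a fixed small field. Theorem \ref{thm:gain} compares codes that ignore the topology. A designer who may set coefficients to zero obtains rate $1$ in those networks by routing. Time sharing gives rate $1/K$ with random scalars, so the largest possible gain from matrices lies between $\Omega(\log K)$ and $K$. Its order, and an exact criterion for Case II, remain open.

\section{Conclusions}\label{sec:conc}
Symbol extension and random vector coding behave differently under alignment. For sessions of mincut $1$ over large fields, linear precoding within one block approaches rate $1/2$ exactly when (B1) and (B2) hold, and this can be tested efficiently. Across many blocks, there are networks in which mixing just two symbols at a time raises the symmetric rate from $O(1/\log K)$ to nearly $1/2$.

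\begin{thebibliography}{99}
\bibitem{das} A. Das, S. Vishwanath, S. Jafar, and A. Markopoulou, ``Network coding for multiple unicasts: An interference alignment approach,'' in \emph{Proc. IEEE ISIT}, 2010, arXiv:1008.0235.
\bibitem{cj} V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{meng} C. Meng, A. K. Das, A. Ramakrishnan, S. A. Jafar, A. Markopoulou, and S. Vishwanath, ``Precoding-based network alignment for three unicast sessions,'' arXiv:1305.0868.
\bibitem{han} J. Han, C.-C. Wang, and N. B. Shroff, ``Graph-theoretic characterization of the feasibility of the precoding-based 3-unicast interference alignment scheme,'' arXiv:1305.0503.
\bibitem{hong} S.-N. Hong and G. Caire, ``On interference networks over finite fields,'' arXiv:1308.0870.
\bibitem{bct} G. Bresler, D. Cartwright, and D. Tse, ``Feasibility of interference alignment for the MIMO interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
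\bibitem{rll} M. Razaviyayn, G. Lyubeznik, and Z.-Q. Luo, ``On the degrees of freedom achievable through interference alignment in a MIMO interference channel,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.
\bibitem{medard} M. M\'edard, M. Effros, T. Ho, and D. Karger, ``On coding for non-multicast networks,'' in \emph{Proc. Allerton Conf.}, 2003.
\bibitem{connelly} J. Connelly and K. Zeger, ``Linear network coding over rings, Part II: Vector codes and non-commutative alphabets,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{lz} A. Lubotzky and E. Zelmanov, ``Dimension expanders,'' \emph{J. Algebra}, vol. 319, 2008.
\bibitem{br} J. Berstel and C. Reutenauer, \emph{Noncommutative Rational Series with Applications}. Cambridge Univ. Press, 2011.
\bibitem{tzeng} W.-G. Tzeng, ``A polynomial-time algorithm for the equivalence of probabilistic automata,'' \emph{SIAM J. Comput.}, vol. 21, 1992.
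\bibitem{rowen} L. H. Rowen, \emph{Polynomial Identities in Ring Theory}. Academic Press, 1980.
\bibitem{gs} P. Gille and T. Szamuely, \emph{Central Simple Algebras and Galois Cohomology}. Cambridge Univ. Press, 2006.
\bibitem{li} C. T. Li and A. \"Ozg\"ur, ``Channel diversity needed for vector space interference alignment,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{bs} M. Bre\v{s}ar and P. \v{S}emrl, ``On locally linearly dependent operators and derivations,'' \emph{Trans. Amer. Math. Soc.}, vol. 351, 1999.
\bibitem{bergman} G. M. Bergman, ``Centralizers in free associative algebras,'' \emph{Trans. Amer. Math. Soc.}, vol. 137, 1969.
\bibitem{nazer} B. Nazer, M. Gastpar, S. A. Jafar, and S. Vishwanath, ``Ergodic interference alignment,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{kv} V. A. Kaimanovich and A. M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol. 11, 1983.
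\bibitem{maleki} H. Maleki, V. R. Cadambe, and S. A. Jafar, ``Index coding: An interference alignment perspective,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\end{thebibliography}
\end{document}
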